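# Trading Projections for Blocks: The Effective Block Size of Coarse-Grained Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** ReCouple pairs $N$ Gaussian samples with $N$ data points in $\mathbb R^d$. It sorts both along a direction, matches optimally inside rank blocks of size $B$, and keeps the best of $R$ directions. We ask how much block size this search can replace. The answer is
$$B_{\rm eff}=\min\{N,\;B\,R^{1/N},\;B\,(N/B)^{d/N}\}.$$
For every dataset, the search does as well as one random direction with blocks of size $B_{\rm eff}/\operatorname{polylog}N$, up to a vanishing error. This is optimal up to the logarithmic factor: for nearly orthogonal unit vectors, the squared expected alignment is $2\log B_{\rm eff}+O(\log\log N)$. In particular, on such data the best pure sorting plan (min-SWGG) achieves a fraction $\sqrt{\min(1,d/N)}+o(1)$ of the cost reduction of optimal transport.

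## 1 Introduction

Flow matching is trained on pairs of noise and data samples. Optimal transport (OT) gives pairs with straight trajectories, but a global assignment is expensive. Lim, Gupta, Mahoney and Erichson [1] proposed ReCouple as an adjustable substitute, with a block size $B$ and a number $R$ of proposed directions. At $B=N$ it is OT. At $B=1$, with all directions allowed, it is the min-SWGG plan of Mahey et al. [2].

The role of $R$ is unclear. In [1], raising it from 1 to 32 removes most of the gap to OT in a small example, while raising it from 4 to 32 changes nothing on CIFAR-10. Theory shows that the best direction recovers OT exactly when $d>2N$ [2]. For $d<N$, which is the case for CIFAR-10, we know of no result that quantifies what the search achieves (see App. A). This leaves a question:

> **How much block size can a search over projections replace?**

Our contributions are the following.

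- **Search simulates larger blocks.** On every dataset, searching with blocks of size $B$ is as good as using blocks of size nearly $B_{\rm eff}$ (Theorem 1).
- **Limits of search.** We give explicit upper bounds for every dataset. One of them holds for all directions simultaneously (Theorem 2).
- **A sharp law.** The bounds meet for nearly orthogonal data (Theorem 3). This determines the performance of min-SWGG at every ratio $d/N$, and compares projected blocks with random blocks (Corollary 1).
- **A second-moment tool.** We upgrade a second-moment ratio as large as $\exp(N/\operatorname{polylog}N)$ to a high-probability existence statement. The constraints may depend arbitrarily on the candidate solution (Proposition 1).

## 2 ReCouple and Optimal Transport

**Data and noise.** Fix $y_1,\dots,y_N\in\mathbb R^d$ with mean $\bar y$, and let $Y$ be the matrix with rows $y_i-\bar y$. Let $\rho^2$ be the trace and $\lambda$ the largest eigenvalue of the covariance $Y^\top Y/N$. The sources $z_1,\dots,z_N$ are the rows of an $N\times d$ standard Gaussian matrix $Z$.

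**Gain.** For a permutation $\pi$, put
$$G(\pi)=\frac1N\sum_i\langle z_{\pi(i)},y_i-\bar y\rangle,\qquad G^\star=\max_\pi G(\pi).$$
The quadratic cost of $\pi$ is $C_{\rm ind}-2G(\pi)$, where $C_{\rm ind}$ is the average cost over all permutations. So $1-G(\pi)/G^\star$ is the normalized gap to OT used in [1].

**Blocks.** Sort the entries of $v\in\mathbb R^N$, breaking ties by index, and cut the sorted indices into consecutive groups of $m$. These are the *$m$-blocks* of $v$; the last may be shorter. For a unit vector $\theta$, let $\Pi_m(\theta,v)$ be the set of permutations that send each $m$-block of $Y\theta$ onto the corresponding $m$-block of $v$. Define
$$G_m^\theta=\max_{\pi\in\Pi_m(\theta,Z\theta)}G(\pi),\qquad G_{B,R}=\max_{1\le r\le R}G_B^{\theta_r},\qquad G_{B,\infty}=\max_\theta G_B^\theta ,$$
where $\theta_0,\theta_1,\dots$ are independent uniform directions. Thus $G_{B,R}$ is the gain of ReCouple, without its fallback identity pairing.

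Throughout, $B$ divides $N$, $K=N/B$, $R\in\mathbb N\cup\{\infty\}$, and $C$ denotes absolute constants.

## 3 The Effective Block Size

### 3.1 What search achieves

**Theorem 1 (Search simulates larger blocks).** *There is an absolute constant $N_0$ such that the following holds for $N\ge N_0$ and every dataset. Let $\ell\ge\log N$, and let $m$ be a multiple of $B$ with $m\le B_{\rm eff}/\ell^{40}$. Then, with probability at least $1-N^{-1/20}$,*
$$G_{B,R}\ \ge\ G_m^{\theta_0}-\rho/\ell .$$

For example, take $d=N/2$. Sorting along the best direction, with no assignment solver at all, is then as good as solving exact assignments in blocks of size $\sqrt N/\operatorname{polylog}N$. No genericity or separation of the data is needed.

**Where does the formula come from?** Here is the heuristic. Given the $m$-blocks of a direction, its $B$-blocks admit the optimal $m$-block matching with probability about $(B/m)^N$. So about $(m/B)^N$ independent attempts are needed. Directions closer than $1/K$ give almost the same blocks, so the sphere offers only about $K^d$ distinct attempts. Solving $(m/B)^N=\min(R,K^d)$ for $m$ gives the formula.

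**Why is this not a proof?** The same matrix $Z$ determines both the blocks and the costs. The attempts are also correlated at every scale, and the matching to be realized changes with the direction. App. B deals with these three issues.

### 3.2 What search cannot achieve

**Theorem 2 (Limits of search).** *For every dataset, $\mathbb EG^\star\le\rho\sqrt{2\log N}$, and*

1. $\mathbb EG_{B,R}\le\rho\sqrt{2\log(BR^{1/N})}+\sqrt\lambda$ *for finite $R$;*
2. $\mathbb EG_{B,\infty}\le\rho\sqrt{2\log(BK^{d/N})+42}+5\sqrt\lambda$ *for $d\le N$.*

Part 2 applies to any method of choosing the direction, including gradient-based optimization.

### 3.3 The sharp law

Call the data *incoherent* if $\|y_i\|=1$ for all $i$ and $|\langle y_i,y_j\rangle|\le1/\log N$ for $i\ne j$. Independent uniform points on the sphere are incoherent with high probability once $d\ge5\log^3N$.

**Theorem 3 (Effective block size).** *For incoherent data and $N\ge3$,*
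$$2\log B_{\rm eff}-C\log\log N\ \le\ (\mathbb EG_{B,R})^2\ \le\ 2\log B_{\rm eff}+C .$$
*Consequently, uniformly in $d$, $B$ and $R$,*
$$\frac{\mathbb EG_{B,R}}{\mathbb EG^\star}=\sqrt{\frac{\log B_{\rm eff}}{\log N}}+O\Big(\sqrt{\frac{\log\log N}{\log N}}\Big).\tag{1}$$

Apply this also to blocks of size $m$ with one direction. If $m$ divides $N$ and $m\ge B_{\rm eff}\log^{C'}N$ for a large constant $C'$, then $\mathbb EG_m^{\theta_0}$ exceeds $\mathbb EG_{B,R}$ by at least a constant times $\log\log N/\sqrt{\log N}$. So Theorem 1 is optimal up to the power of the logarithm.

The baseline RandomBlock&Select of [1] fixes a partition of the sources into blocks and keeps the best of $R$ uniformly random partitions of the targets.

**Corollary 1.** *Let the data be incoherent.*

1. *For min-SWGG, $\mathbb EG_{1,\infty}/\mathbb EG^\star=\sqrt{\min(1,d/N)}+o(1)$.*
2. *RandomBlock&Select obeys Theorem 3 with $\min\{N,BR^{1/N}\}$ in place of $B_{\rm eff}$.*

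Thus, on such data, projected and random blocks are equally good to leading order up to $R=K^d$. Beyond that point only random blocks keep improving.

## 4 Comparison with Reported Experiments

The CIFAR-10 ablation of [1] has $N=50{,}000$ and $d=3072$. The table compares its normalized gaps with the leading term given by (1), with no fitted parameter.

| $B$ | Reported gap, $R\in\{4,16,32\}$ | Formula, $R=32$ | Formula, $R=\infty$ |
|---|---|---|---|
| 512 | 0.256 | 0.241 | 0.224 |
| 1024 | 0.211 | 0.200 | 0.186 |
| 2048 | 0.169 | 0.161 | 0.150 |

Since $32^{1/N}\approx1.00007$, the formula also predicts no visible effect of $R$. This comparison is only an illustration: CIFAR-10 is not incoherent, and our error terms are not small at this $N$.

## 5 Conclusion

Search and block size are interchangeable at a definite rate. Each doubling of the effective block size costs a factor $2^N$ in proposals, and the dimension allows at most $(d/N)\log_2K$ doublings.

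Theorem 1 is asymptotic, with a very large $N_0$, and the converse matches it on incoherent data rather than on every dataset. We do not know whether a polynomial-time algorithm can find the directions that Theorem 1 provides.

## References

1. S. H. Lim, A. Gupta, M. W. Mahoney, N. B. Erichson. Coarse-graining optimal transport for rollout-free post-training of flow matching. arXiv:2610.41269.
2. G. Mahey, L. Chapel, G. Gasso, C. Bonet, N. Courty. Fast optimal transport through sliced Wasserstein generalized geodesics. NeurIPS, 2023.
3. E. Tanguy, L. Chapel, J. Delon. Sliced transport plans. arXiv:2508.01243.
4. R. Díaz Martín, X. Liu, M. Thorpe, S. Kolouri. Sandwich slice: optimal transport potentials are optimal generalized slicers. arXiv:2609.05700.
5. T. Cover. The number of linearly inducible orderings of points in $d$-space. *SIAM J. Appl. Math.*, 1967.
6. S. Boïté, J. Delon, K. Nadjahi. Expected batch optimal transport plans and consequences for flow matching. arXiv:2605.12174.
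7. J. Jeon. Sharp error asymptotics for expected batch optimal transport plans: the semidiscrete case. arXiv:2612.01230.
8. G. Mordant, J. Segers. Maxima and near-maxima of a Gaussian random assignment field. *Statist. Probab. Lett.*, 2021.
9. A. Frieze. On the independence number of random graphs. *Discrete Math.*, 1990.
10. B. Klartag, O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. STOC, 2011.
11. J. H. Kim, J. Roche. Covering cubes by random half cubes, with applications to binary neural networks. *J. Comput. Syst. Sci.*, 1998.
12. S. Nakajima, N. Sun. Sharp threshold sequence and universality for Ising perceptron models. SODA, 2023.
13. D. Altschuler. Zero-one laws for random feasibility problems. arXiv:2309.13133.
14. R. Hamilton. A matrix Harnack estimate for the heat equation. *Comm. Anal. Geom.*, 1993.
15. E. Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.
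16. D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.

# Appendix

## A Related Work

**Sliced plans.** The closest results are the exactness theorems for the best direction in dimension larger than the sample size [2, 3]. Nonlinear slicers are studied in [4], and Cover [5] counted the orderings that projections can induce. For a fixed direction, [1] shows that the ReCouple cost lies between the OT cost and the sorting cost. Theorems 1–3 instead quantify the search, for every block size and below the exactness regime.

**Batch size.** The papers [6, 7] analyze minibatch OT as the batch grows with the target fixed. The value $\sqrt{2\log N}$ for an assignment with independent Gaussian costs is known [8], and our greedy estimate in App. B.5 is the usual one for that problem.

**Random constraint satisfaction.** Combining a weak second-moment bound with concentration goes back to Frieze [9]. Klartag and Regev [10] used hypercontractivity to show that random subspaces sample large sets. Using fresh columns in rounds appears in [11], and sharp thresholds for perceptron-type problems in [12, 13]. The Lipschitz estimate in Lemma 1 is a form of Hamilton's gradient bound [14]. Proposition 1 combines these ideas for constraint sets that vary with the solution and need not have product structure.

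## B Theoretical Results and Proofs

### B.1 Notation and standard facts

Write $\gamma$ for the standard Gaussian measure on $\mathbb R^N$, $\sigma$ for the uniform measure on $\mathbb S^{d-1}$, and $\Phi$ for the normal distribution function. A *density* is a probability density with respect to $\gamma$. Put $\langle h,h'\rangle_q=\mathbb E[h(U)h'(U')]$, where $U,U'$ are standard Gaussian vectors with correlation $q$. In B.2 and B.3, $N$ exceeds a sufficiently large absolute constant.

We use Gaussian concentration, the Paley–Zygmund and Sudakov–Fernique inequalities, and the following facts.

- **(F1)** If $q$ is the inner product of two independent uniform points of $\mathbb S^{p-1}$, $p\ge2$, then $\mathbb Ee^{\beta q}\le e^{\beta^2/(2p)}$. Also $\mathbb P(\sqrt{1-q^2}\le x)\le x^{p-1}$, because $1-q^2\sim{\rm Beta}(\frac{p-1}2,\frac12)$ stochastically dominates ${\rm Beta}(\frac{p-1}2,1)$.
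- **(F2)** Hypercontractivity [15] gives $\langle h,h'\rangle_q\le\|h\|_{1+|q|}\|h'\|_{1+|q|}$. For densities bounded by $e^L$, this is at most $e^{2L|q|}$.
- **(F3)** Let $Q$ be a probability measure and $0<\varepsilon\le1$. A class of sets of VC dimension at most $d$ has an $\varepsilon$-net in $L^1(Q)$, drawn from the class, of size at most $e(d+1)(2e/\varepsilon)^d$ [16].

### B.2 From a weak second moment to high probability

**Lemma 1 (One round).** *Let $\vartheta$ be a probability measure on $\mathbb S^{p-1}$, let $(h_\omega)$ be jointly measurable densities bounded by $e^H$, and let $W$ be an $N\times p$ standard Gaussian matrix. Set*
$$X(u)=\int h_\omega\big(\sqrt{7/8}\,W\omega+\sqrt{1/8}\,u\big)\,d\vartheta(\omega).$$
*With $q=\langle\omega,\omega'\rangle$, suppose that $1\le\Lambda\le H$ and*
$$\iint\langle h_\omega,h_{\omega'}\rangle_{7q/8}\,d\vartheta\,d\vartheta\le e^{\Lambda},\qquad \iint\langle h_\omega,h_{\omega'}\rangle_{(7q+1)/8}\,d\vartheta\,d\vartheta\le e^{\Lambda'} .$$
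*Put $L=\Lambda'+200\sqrt{H\Lambda}$. Then $\gamma\{X\ge e^{-L}\}\ge e^{-L}$ with probability at least $1-2e^{-\Lambda}$.*

*Proof.* Let $\bar X=\int X\,d\gamma$. Then $\mathbb E\bar X=1$, and the hypotheses say that $\mathbb E\bar X^2\le e^\Lambda$ and $\mathbb E\int X^2d\gamma\le e^{\Lambda'}$. In particular $\Lambda'\ge0$.

For $0\le f\le1$, Jensen's inequality gives $\|\int uf\,d\gamma\|\le\sqrt2\,\psi(\int f\,d\gamma)$, where $\psi(x)=x\sqrt{\log(1/x)}$. Hence $g(x)=\int f(x+u/\sqrt8)\,d\gamma(u)$ satisfies $\|\nabla g\|\le4\psi(g)$.

The function $\psi$ is concave, being the geometric mean of $x$ and $x\log(1/x)$. Taking $f=e^{-H}h_\omega$ and averaging over $\omega$ therefore gives
$$\|\nabla_W(e^{-H}\bar X)\|\le\sqrt{14}\,\psi(e^{-H}\bar X).$$
So $F=\sqrt{H-\log\bar X}$ is a $\sqrt{7/2}$-Lipschitz function of $W$.

By Paley–Zygmund, $F\le\sqrt{H+\log2}$ with probability at least $e^{-\Lambda}/4$. Concentration then gives $\mathbb EF\le\sqrt{H+\log2}+\sqrt{7(\Lambda+\log4)}$. Applying it again, with probability at least $1-e^{-\Lambda}$ we have $F\le\sqrt H+8\sqrt\Lambda$, and hence $\bar X\ge e^{-80\sqrt{H\Lambda}}$.

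By Markov's inequality, $\int X^2d\gamma\le e^{\Lambda+\Lambda'}$ with probability at least $1-e^{-\Lambda}$. On both events, Paley–Zygmund in $u$ gives
$$\gamma\{X\ge\bar X/2\}\ge\tfrac14e^{-160\sqrt{H\Lambda}-\Lambda-\Lambda'}\ge e^{-L},$$
and $\bar X/2\ge e^{-L}$. ∎

**Proposition 1 (Hitting direction-dependent sets).** *Let $D=\min(d,N)\ge N/\log N$ and $\alpha=(1-1/\log N)D/N$. Let $\sigma(\mathcal A)\ge1/(4N)$, and let $(h_\theta)_{\theta\in\mathcal A}$ be jointly measurable densities bounded by $e^H$, where $H\le2N\log N$. Suppose a function $\Psi$ satisfies:*

- **(H1)** *$\langle h_\theta,h_{\theta'}\rangle_q\le\Psi(\sqrt{1-q^2})$ for all $\theta,\theta'\in\mathcal A$ and all $|q|<1$.*
- **(H2)** *$\mathbb E\Psi(S)\le\exp(N/\log^{12}N)$ for every random $S\in(0,1]$ with $\mathbb P(S\le x)\le(2x)^{\alpha N}$ for all $x>0$.*

*If $W$ is an $N\times d$ standard Gaussian matrix, then with probability at least $1-N^{-1/13}$,*
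$$\sigma\{\theta\in\mathcal A:h_\theta(W\theta)>0\}\ge e^{-H-N}.$$

*Proof.* We reserve a few groups of columns of $W$. Each group halves the exponent of the probability of success.

**Step 1: A layered law for the direction.** Put $k=\lfloor N/\log^4N\rfloor$ and $L_j=2^{1-j}N/\log^5N$. Let $s$ be the first $j$ with $L_j\le N^{1/4}$, and let $n=D-sk$. Then $2^s\le N$ and $n-1\ge\alpha N$.

Take independent uniform $\omega_0\in\mathbb S^{n-1}$ and $\omega_1,\dots,\omega_s\in\mathbb S^{k-1}$. Let $\vartheta$ be the law of the unit vector
$$\theta(\omega)=(c_0\omega_0,\dots,c_s\omega_s,0),\qquad c_j^2=\tfrac78\,8^{-j}\ \ (j<s),\qquad c_s^2=8^{-s}.$$
Split the columns of $W$ accordingly into $W_0,\dots,W_s$ and an unused remainder. Steps 2–5 prove that
$$\vartheta(\mathcal A)\ge\frac1{8N}\quad\Longrightarrow\quad\mathbb P\Big(\int_{\mathcal A}h_\theta(W\theta)\,d\vartheta\ge e^{-N/2}\Big)\ge1-CN^{-1/12}.\tag{2}$$

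**Step 2: The induction claim.** Let $a=N^{-2}$ and $\mathcal A_0=\{\omega:\theta(\omega)\in\mathcal A\}$. Let $\mathcal A_{j+1}$ consist of those $\omega_{>j}$ whose section $\{\omega_j:(\omega_j,\omega_{>j})\in\mathcal A_j\}$ has measure at least $2a$. Each step loses measure at most $2a$, so $\mathcal A_s$ has measure at least $2a$.

Define $F_0(\omega,u)=\mathbf 1_{\mathcal A_0}(\omega)\,h_{\theta(\omega)}(u)$ and
$$F_{j+1}(\omega_{>j},u)=\int F_j\big(\omega_{\ge j},\sqrt{7/8}\,W_j\omega_j+\sqrt{1/8}\,u\big)\,d\omega_j .$$
Then $F_j$ depends only on $W_0,\dots,W_{j-1}$, and the integral in (2) equals $\int F_s(\omega_s,W_s\omega_s)\,d\omega_s$.

Put $\kappa_1=ae^{-L_1}$ and $\kappa_{j+1}=a\kappa_je^{-L_j-L_{j+1}}$. Call $\omega_{\ge j}$ *good* if
$$\gamma\{F_j(\omega_{\ge j},\cdot)\ge\kappa_j\}\ge e^{-L_j}.$$
We claim that for $1\le j\le s$, each fixed $\omega_{\ge j}\in\mathcal A_j$ is good with probability at least $1-\varepsilon_j$, where $\varepsilon_j=(2^j-1)e^{-N^{1/5}}$.

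**Step 3: The first round.** Fix $\omega_{\ge1}\in\mathcal A_1$, and apply Lemma 1 with the uniform law on its section. Restricting to the section multiplies the double integrals by at most $N^4$.

Both $\bar q=7q/8$ and $\bar q=(7q+1)/8$ satisfy $\sqrt{1-\bar q^2}\ge\frac78\sqrt{1-q^2}$. By (F1), (H1) and (H2), we may take $\Lambda=\Lambda'=2N/\log^{12}N$, with $2N\log N$ in place of $H$. Then $L=O(N/\log^{5.5}N)\le L_1$. Since $F_1\ge aX$, the claim holds for $j=1$.

**Step 4: The later rounds.** Let $1\le j<s$ and fix $\omega_{>j}\in\mathcal A_{j+1}$. By Markov's inequality, with probability at least $1-2\varepsilon_j$, at least half of its section is good. This is a set of measure at least $a$. Condition on $W_0,\dots,W_{j-1}$.

For good $\omega_j$, let $\tilde h_{\omega_j}$ be the normalized indicator of $\{F_j\ge\kappa_j\}$. Then $\tilde h_{\omega_j}\le e^{L_j}$ and $F_j\ge\kappa_je^{-L_j}\tilde h_{\omega_j}$.

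Apply Lemma 1 to these densities, with the uniform law on the good set and $H=L_j$. By (F1) and (F2), the two double integrals are at most
$$2N^4e^{2L_j^2/k}\qquad\text{and}\qquad 2N^4e^{2L_j^2/k+L_j/4}.$$
Since $L_j>N^{1/4}$ and $L_j/k\le2/\log N$, we may take $\Lambda=10^{-8}L_j$ and $\Lambda'=L_j/4+\Lambda$. Then $L\le L_j/2=L_{j+1}$, and the failure probability is below $e^{-N^{1/5}}$. Since $F_{j+1}\ge a\kappa_je^{-L_j}X$, the claim holds for $j+1$.

**Step 5: The last round.** With probability at least $1-2\varepsilon_s$, the good $\omega_s$ have measure at least $a$. Let $X$ be the average of $\tilde h_{\omega_s}(W_s\omega_s)$ over them.

Given the earlier columns, $\mathbb EX=1$. Using (F1) and (F2), and splitting at $|q|=N^{-1/3}$,
$$\mathbb EX^2\le e^{2N^{-1/12}}+2N^4e^{2N^{1/4}-kN^{-2/3}/2}\le1+CN^{-1/12}.$$
By Chebyshev's inequality, $X\ge1/2$ with probability at least $1-CN^{-1/12}$. The integral in (2) is then at least
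$$\tfrac12a\kappa_se^{-L_s}\ge\tfrac12a^{s+1}e^{-4L_1}\ge e^{-N/2}.$$
This proves (2).

**Step 6: Averaging over rotations.** For an orthogonal matrix $O$, let $\vartheta_O$ be the image of $\vartheta$ under $O$. The Haar average of $\vartheta_O$ is $\sigma$. So the set $\mathcal O=\{O:\vartheta_O(\mathcal A)\ge1/(8N)\}$ has Haar measure at least $1/(8N)$.

The matrix $WO$ is standard Gaussian, and the hypotheses are rotation invariant. Hence (2) applies to $\vartheta_O$ for each $O\in\mathcal O$. By Markov's inequality, with probability at least $1-CN^{-1/12}$, its event holds for half of $\mathcal O$. In that case
$$\int_{\mathcal A}h_\theta(W\theta)\,d\sigma\ge\frac{e^{-N/2}}{16N}\ge e^{-N}.$$
Since $h_\theta\le e^H$, the proposition follows. ∎

### B.3 Proof of Theorem 1

Put $w=m/N$, so that $wK=m/B\ge1$. With $D$ and $\alpha$ as in Proposition 1, the hypothesis gives $wK\le\ell^{-40}K^{D/N}$. This forces $D\ge N/\log N$. Since $K^{D/N}\le eK^\alpha$, it also gives
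$$w^\alpha\le wK^{1-\alpha}\le\ell^{-39}.\tag{3}$$

**Step 1: Separate the costs from the ordering.** Let $\eta=\ell^{-2}$. Write $Z=V+\eta W$, where $W$ is standard Gaussian and $V$ is independent of $W$ with entries $\mathcal N(0,1-\eta^2)$. Let $G^V$ be the gain computed from $V$. Define
$$v(\theta,u)=V\theta+\eta u,\qquad\Gamma_m(\theta,u)=\max\{G^V(\pi):\pi\in\Pi_m(\theta,v(\theta,u))\}.$$

Each $G(\pi)-G^V(\pi)$ has law $\mathcal N(0,\eta^2\rho^2/N)$. By a union bound over permutations, with probability at least $1-2N^{-N}$,
$$|G_b^\theta-\Gamma_b(\theta,W\theta)|\le2\eta\rho\sqrt{\log N}\le\frac{\rho}{2\ell}\qquad\text{for all }\theta\text{ and }b\in\{B,m\}.$$

Given $V$, let $t$ be the largest number with $(\sigma\otimes\gamma)\{\Gamma_m\ge t\}\ge1/N$. Then $\Gamma_m(\theta_0,W\theta_0)\le t$ with probability at least $1-1/N$. It remains to show that the search finds a direction $\theta$ with $\Gamma_B(\theta,W\theta)\ge t$.

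**Step 2: Regular configurations.** Call $(\theta,u)$ *regular* if $v=v(\theta,u)$ has distinct entries and:

- $\|u\|\le2\sqrt N$, $\|v\|\le2\sqrt N$ and $\|v\|_\infty\le4\sqrt{\log N}$;
- consecutive order statistics of $(\Phi(v_j))_j$ differ by at most $5\log N/N$.

When $V$ and $u\sim\gamma$ are both random, $v$ is standard Gaussian. So regularity fails with probability at most $N^{-3}$. Outside an event of probability $2N^{-2}$ for $V$, the irregular pairs therefore have $\sigma\otimes\gamma$-measure at most $1/(2N)$.

Fix such a $V$, and put
$$T_\theta=\{u:(\theta,u)\text{ is regular and }\Gamma_m(\theta,u)\ge t\},\qquad\mathcal A=\{\theta:\gamma(T_\theta)\ge1/(4N)\}.$$
Then $\sigma(\mathcal A)\ge1/(4N)$.

**Step 3: Plant the matching.** For $\theta\in\mathcal A$, draw $u$ from $\gamma$ conditioned on $T_\theta$. Let $\pi$ be the lexicographically first maximizer in $\Gamma_m(\theta,u)$.

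Now permute the entries of $v$ inside each of its $m$-blocks. Since $B$ divides $m$, exactly $(B!)^K$ of the resulting vectors $v'$ satisfy $\pi\in\Pi_B(\theta,v')$. Choose one of them uniformly and set $u'=u+(v'-v)/\eta$. Then $v(\theta,u')=v'$, so $\Gamma_B(\theta,u')\ge t$. Let $h_\theta$ be the density of $u'$, taken to vanish wherever $\Gamma_B(\theta,\cdot)<t$.

Each entry moves by at most the width of its block, and the widths sum to at most $8\sqrt{\log N}$. Thus $\|v'-v\|^2\le64m\log N$, and
$$\|u'-u\|\le\ell^3\sqrt{wN},\qquad\|u'\|\le3\sqrt N,\qquad|\Phi(v_j')-\Phi(v_j)|\le5w\log N.\tag{4}$$

The vectors $v$ and $v'$ have the same $m$-blocks. So a given $u'$ arises from at most $m^N$ coordinate permutations. Each of them acts on $u$ as an isometry and is chosen with probability at most $(B!)^{-K}\le(e/B)^N$. Hence
$$h_\theta\le4N(em/B)^Ne^{9N/2}\le(e^6wK)^N=:e^H,\qquad H\le2N\log N.\tag{5}$$

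**Step 4: Two correlation bounds.** Let $x=\sqrt{1-q^2}$. Let $(u,u')$ and $(\tilde u,\tilde u')$ be independent draws from Step 3 for two directions $\theta$ and $\theta'$. Then $\langle h_\theta,h_{\theta'}\rangle_q=\mathbb E\,\mathcal M(u',\tilde u')$, where $\mathcal M$ is the symmetric Mehler kernel
$$\mathcal M(\xi,\zeta)=x^{-N}\exp\Big(\frac{\|\xi\|^2}2-\frac{\|\xi-q\zeta\|^2}{2x^2}\Big).$$

On the ball of radius $3\sqrt N$, the function $\log\mathcal M$ is $6\sqrt N/x^2$-Lipschitz in each argument. Also $\iint\mathcal M\,d\gamma\,d\gamma=1$, so $\mathbb E\mathcal M(u,\tilde u)\le(4N)^2$. With (4), this gives
$$\langle h_\theta,h_{\theta'}\rangle_q\le16N^2\exp\big(12N\ell^3\sqrt w/x^2\big).\tag{6}$$

For the second bound, condition on $\tilde u'$ and put $c=V\theta+\eta q\tilde u'$. Then
$$\mathcal M(u',\tilde u')\le x^{-N}e^{9N/2}\prod_jg_j(v_j'),\qquad g_j(r)=e^{-(r-c_j)^2/(2\eta^2x^2)}.$$
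Let $g_j^*(r)$ be the supremum of $g_j(r')$ over $|\Phi(r')-\Phi(r)|\le5w\log N$. By (4), $g_j(v_j')\le g_j^*(v_j)$.

The superlevel sets of $g_j$ are intervals. Passing to $g_j^*$ adds at most $10w\log N$ to their Gaussian measure, so
$$\int g_j^*\,d\Phi\le\eta x+10w\log N.$$
The law of $v$ has density at most $4N\eta^{-N}e^{2N}$ with respect to $\gamma$. Integrating the product therefore gives $\langle h_\theta,h_{\theta'}\rangle_q\le e^{7N}(1+\ell^4w/x)^N$.

When $x<1/K$, we use $\langle h_\theta,h_{\theta'}\rangle_q\le e^H$ from (5) instead. Together, these give
$$\langle h_\theta,h_{\theta'}\rangle_q\le e^{7N}\big(1+\ell^4w/\tilde x\big)^N,\qquad\tilde x=\max(x,1/K).\tag{7}$$

**Step 5: Verify (H1) and (H2).** Put $x_0=\ell^{-1/\alpha}$. By (3), $1/K\le w\le\ell^{-39/\alpha}\le x_0$.

For $x>x_0$, the exponent in (6) is at most $12N\ell^{-14}$. So we may take $\Psi(x)=\frac12\exp(N/\log^{12}N)$.

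For $x\le x_0$, we have $1\le\ell^{-1}\tilde x^{-\alpha}$. Also, by (3),
$$\ell^4w/\tilde x\le\ell^4wK^{1-\alpha}\tilde x^{-\alpha}\le\ell^{-35}\tilde x^{-\alpha}.$$
So by (7) we may take $\Psi(x)=(2e^7\ell^{-1}\tilde x^{-\alpha})^N$. This establishes (H1).

Let $S$ be as in (H2). Cover $[1/K,x_0]$ by at most $1+\log_2N$ intervals $(r/2,r]$ with $r=2^{-i}x_0$. The event that $\max(S,1/K)$ lies in one such interval contributes to $\mathbb E\Psi(S)$ at most
$$(2r)^{\alpha N}\big(2e^7\ell^{-1}(2/r)^{\alpha}\big)^N\le(8e^7/\ell)^N .$$
These contributions sum to at most $1$, so (H2) holds.

**Step 6: Conclusion.** By Proposition 1, with probability at least $1-N^{-1/13}$,
$$\sigma\{\theta:\Gamma_B(\theta,W\theta)\ge t\}\ge\big(B/(e^7m)\big)^N.$$
This settles the case $R=\infty$.

For finite $R$, the hypothesis gives $R\ge(\ell^{40}m/B)^N$. All proposals then miss this set with probability at most $\exp(-(\ell^{40}/e^7)^N)$. The failure probabilities sum to less than $N^{-1/20}$. ∎

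### B.4 Proof of Theorem 2

The bound on $G^\star$ is the standard bound for the maximum of $N!$ centered Gaussians of variance $\rho^2/N$.

For a fixed $\theta$, split $G=G^\parallel+G^\perp$ according to the components along $\theta$ and orthogonal to it. Then
$$|G^\parallel(\pi)|\le\|Z\theta\|\,\|Y\theta\|/N,\qquad\|Y\theta\|\le\sqrt{N\lambda}.$$
Moreover, $G^\perp(\pi)$ is independent of $Z\theta$ and is centered Gaussian with variance $(N\rho^2-\|Y\theta\|^2)/N^2$.

**Part 1.** Given $Z\theta$, there are $(B!)^K\le B^N$ admissible permutations. For $\beta>0$, concentration gives $\mathbb Ee^{\beta\|Z\theta\|}\le e^{\beta\sqrt N+\beta^2/2}$. Therefore
$$\mathbb Ee^{\beta NG_B^\theta}\le B^N\exp\big(\beta^2N\rho^2/2+\beta N\sqrt\lambda\big).$$
Sum over the $R$ proposals, apply Jensen's inequality, and optimize over $\beta$.

**Part 2.** We cover all admissible permutations by families that each depend on a single projection of $Z$.

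**Step 1: A net adapted to the data.** Apply (F3), with $\varepsilon=1/K$, to the half-spaces $\{x:\langle\theta,x\rangle\ge0\}$. Take $Q$ to be the average of the standard Gaussian measure on $\mathbb R^d$ and the uniform law on the vectors $y_j-y_i$, $i<j$. This gives a net of at most $e^{4N}K^d$ directions.

Every $\theta$ has a net point $\theta'$ such that:

- $\|\theta-\theta'\|\le2\pi/K$;
- the orderings of $Y\theta$ and $Y\theta'$ disagree on at most $NB$ pairs.

**Step 2: Target labels.** Label each point by the number of its $B$-block. From $\theta'$ to $\theta$, the target ranks change by at most $2NB$ in total. So the labels change by at most $3N$ in total. For each $\theta'$, this leaves at most $e^{3N}(\sum_{i\in\mathbb Z}e^{-|i|})^N\le e^{4N}$ target labelings.

**Step 3: Source labels.** The event $E=\{\|Z\|_{\rm op}\le3\sqrt N\}$ has probability at least $1-e^{-N/2}$. The variables $U_j=\Phi((Z\theta')_j)$ are independent and uniform. On $E$,
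$$\sum_j|\Phi((Z\theta)_j)-U_j|\le8N/K.$$

The source labels $b_j$ for $\theta$ come from cutting $[0,1]$ into $K$ consecutive intervals. Round the cut points to multiples of $1/K$. The resulting closed intervals $I_1,\dots,I_K$ satisfy
$$K\sum_j\operatorname{dist}(U_j,I_{b_j})\le9N.\tag{8}$$
There are at most $4^K$ rounded partitions. So the expected number of labelings that satisfy (8) for some rounded partition is at most
$$4^Ke^{9N}\max_{(I_b)}\Big(\sum_b\mathbb Ee^{-K\operatorname{dist}(U_1,I_b)}\Big)^N\le4^Ke^{9N}3^N\le e^{12N}.$$

**Step 4: The maximum.** Let $\mathcal P(\theta')$ be the set of permutations that respect some pair of these labelings with all classes of size $B$. It depends on $Z$ only through $Z\theta'$, and $\mathbb E|\mathcal P(\theta')|\le e^{16N}B^N$. On $E$, these sets contain every permutation admissible for any direction.

Let $M$ be the positive part of the largest $G^\perp(\pi)$, over net points $\theta'$ and $\pi\in\mathcal P(\theta')$, with $G^\perp$ taken relative to $\theta'$. Conditioning on $Z\theta'$ term by term,
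$$\mathbb Ee^{\beta M}\le e^{21N}K^dB^Ne^{\beta^2\rho^2/(2N)}.$$
Hence $\mathbb EM\le\rho\sqrt{2\log(BK^{d/N})+42}$.

On $E$ we have $G_{B,\infty}\le M+3\sqrt\lambda$. Off $E$, we use $|G|\le\rho\|Z\|_F/\sqrt N$. By Cauchy–Schwarz, this contributes at most $\rho\sqrt d\,e^{-N/4}\le\sqrt\lambda\,Ne^{-N/4}\le2\sqrt\lambda$. ∎

### B.5 Proofs of Theorem 3 and Corollary 1

Adjusting $C$, we may assume that $N$ is large. Incoherence gives $\rho\le1$ and $\lambda\le2/\log N$. So Theorem 2 gives
$$\mathbb EG_{B,R}\le\sqrt{2\log B_{\rm eff}+42}+C/\sqrt{\log N}.$$

**Step 1: One direction.** Fix $\theta$, and suppose that $m$ divides $N$ or $m\le N/\log N$. Let $\tilde Z=Z+(g-Z\theta)\theta^\top$, where $g\sim\gamma$ is independent of $Z$. Then $\tilde Z$ is standard Gaussian and independent of the blocks. Replacing $Z$ by $\tilde Z$ changes every gain by at most $\|g-Z\theta\|\sqrt{\lambda/N}$, whose mean is at most $2/\sqrt{\log N}$.

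In each block, take the sources in turn and give each its best remaining target under $\tilde Z$. Suppose $j$ targets remain. By Sudakov–Fernique, the expected inner product is at least $\sqrt{1-1/\log N}\,\mu_j$, where $\mu_j\ge0$ is the expected maximum of $j$ independent standard normals.

The classical estimate is $\mu_j^2\ge2\log j-C\log\log(3j)$. Also $j\ge m/\log N$ for all but a fraction $2/\log N$ of the sources. Hence
$$\mathbb EG_m^\theta\ge\sqrt{(2\log m-C\log\log N)_+}-C/\sqrt{\log N}.\tag{9}$$

**Step 2: The search.** If $B_{\rm eff}<B\log^{40}N$, use (9) with $m=B$.

Otherwise, let $m$ be the largest multiple of $B$ not exceeding $B_{\rm eff}/\log^{40}N$, so that $m\ge B_{\rm eff}/(2\log^{40}N)$. Apply Theorem 1 with $\ell=\log N$. Since $\mathbb E\max_\pi G(\pi)^2\le C\log N$, Cauchy–Schwarz on the failure event gives
$$\mathbb EG_{B,R}\ge\mathbb EG_m^{\theta_0}-2/\log N.$$
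Now use (9). Squaring the upper and lower bounds proves the first display of Theorem 3. Dividing by the case $B=N$ gives (1).

**Step 3: The corollary.** Part 1 is (1) with $B_{\rm eff}=N^{\min(1,d/N)}$.

For part 2, put $B'=\min\{N,BR^{1/N}\}$. The candidates are at most $(B')^N$ permutations, chosen independently of $Z$. This gives the upper bound $\sqrt{2\log B'}$. The greedy argument behind (9) applies to any blocks independent of $Z$, which gives the lower bound when $B'<B\log N$.

Otherwise, let $m$ be the largest multiple of $B$ not exceeding $B'/\log N$, and merge consecutive blocks into blocks of size $m$. Given $Z$, define the quantile $t$ of the merged gain as in B.3. Given the merged blocks, the $B$-blocks admit their optimal matching with probability at least $(B/(em))^N$.

Each proposal therefore reaches $t$ with probability at least $N^{-1}(B/(em))^N$. Since $R\ge(m\log N/B)^N$, some proposal reaches $t$ with probability at least $1-1/N$. We conclude as in Step 2. ∎
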